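# Optimal Damping for SC-Adagrad with Matching Regret Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

SC-Adagrad and SC-RMSProp are adaptive gradient methods for strongly convex losses. Both contain a damping factor that may decay separately in each coordinate. Mukkamala and Hein (2017) asked whether there is an optimal decay scheme that provably beats every constant one. We settle this question for the worst-case regret on $\ell_p$ balls, $1\le p\le 2$. Every scheme, however adaptive, has regret $\Omega(d\log(1+T^{p/(p+2)}/d))$, and a simple scheme driven by the distance travelled attains this bound. Constant damping has regret $\Omega(d\log(1+\sqrt T/d))$. On the high-dimensional $\ell_1$ ball, decay thus improves $\sqrt T$ to $T^{1/3}$ and no further. If one scheme has to serve all horizons, the optimal dimension-free exponent is exactly $1-\sqrt{(2-p)/(2+p)}$, whereas constant damping has linear regret.

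## 1. Introduction

Removing the square root from Adagrad gives logarithmic regret for strongly convex losses (Duchi et al., 2010; Gupta et al., 2017; Mukkamala and Hein, 2017). The resulting method, SC-Adagrad, has stepsize $\alpha/(v_{t,i}+\delta_{t,i})$ in coordinate $i$, where $v_{t,i}$ accumulates squared derivatives and $\delta_{t,i}$ is a damping factor. Mukkamala and Hein showed that any non-increasing damping preserves the $O(d\log T)$ bound, and gave an analogous result for SC-RMSProp. Their best empirical results came from $\delta_{t,i}=\xi_2e^{-\xi_1v_{t,i}}$, and they left open whether some decay scheme is provably better than all constant ones. Wang et al. (2019) sharpened the bound for SC-RMSProp, added momentum and adopted the same decay. We know of no earlier result that shows a benefit of decay or limits its size.

This paper determines how much can be gained. We first prove lower bounds for SC-Adagrad and SC-RMSProp that hold for every stepsize and every damping scheme. We then construct two schemes for SC-Adagrad that match them. On the unit $\ell_p$ ball, in the worst case over the dimension, the orders of the regret are as follows.

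| | tuned to the horizon $T$ | one scheme for all $T$ |
|---|---|---|
| best constant or exponential damping | $T^{1/2}$ | $T$ |
| best damping scheme | $T^{p/(p+2)}$ | $T^{1-\sqrt{(2-p)/(2+p)}}$ |
| best damping scheme, $p=1$ | $T^{1/3}$ | $T^{1-1/\sqrt3}\approx T^{0.423}$ |

The lower bounds in the last column hold along an unbounded sequence of horizons. For the middle column we obtain the joint dependence on $d$ and $T$ up to constant factors.

Decay therefore gives a polynomial improvement for every $p<2$, and at most a constant factor for $p=2$. It never recovers the dimension-free $O(\log T)$ regret of online gradient descent (Hazan et al., 2007). On the other hand, our upper bounds need only coordinate-wise exp-concavity. For that larger class in high dimension, the tuned scheme is minimax optimal among all online algorithms.

## 2. Problem Statement

We collect some facts about projections, and then define the methods and their worst-case regret.

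### 2.1 Notation and Technical Statements

Let $[n]=\{1,\dots,n\}$, let $e_1,\dots,e_d$ be the standard basis, and write $\odot$ for the element-wise product. Throughout, $1\le p\le2$ and $B_p=\{x\in\mathbb R^d:\|x\|_p\le1\}$. We set
$$q=\frac2p-1,\qquad a=1-\sqrt{\frac{2-p}{2+p}},\qquad \Phi_d(N)=d\log\Big(1+\frac Nd\Big).$$
Since $(1-a)^2=q/(q+2)$, we have for $p<2$
$$\frac{2(1-a)}{q}+(2-a)=\frac1a\cdot\frac{2(1-a)}q. \tag{1}$$
The function $\Phi_d(N)$ is increasing in $d$ and concave in $N$, and $\min\{d,N\}\log2\le\Phi_d(N)\le N$.

For a positive definite diagonal matrix $A$, let $\langle x,y\rangle_A=\langle x,Ay\rangle$, with norm $\|\cdot\|_A$. Let $P_C^A$ be the projection in this norm onto a closed convex set $C$.

**Lemma 2.1.** *Let $x=P_C^A(z)$. For all $y\in C$,*
$$\langle z-x,y-x\rangle_A\le0\quad\text{and}\quad\|x-y\|_A\le\|z-y\|_A. \tag{2}$$
*If $C=B_p$, then $|x_i|\le|z_i|$ for all $i$, and either $x=z$ or $\|x\|_p=1$.*

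**Proof.** The first inequality is the optimality condition, and it implies the second. Let $C=B_p$. If $|x_i|>|z_i|$, replacing $x_i$ by $z_i$ gives a feasible point closer to $z$. If $x$ is an interior point, (2) forces $x=z$. ∎

### 2.2 Problem Statement

Let $C$ be closed and convex, and let $\theta_1=0\in C$. In round $t$ the learner plays $\theta_t\in C$ and receives a convex loss $f_t$ with a subgradient $g_t$ at $\theta_t$. Its regret against $u\in C$ is
$$R(T,u)=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u)\big).$$
Both methods update by
$$A_t=\operatorname{diag}(v_t+\delta_t),\qquad\theta_{t+1}=P_C^{A_t}\big(\theta_t-\alpha A_t^{-1}g_t\big).$$
SC-Adagrad uses $v_t=\sum_{j\le t}g_j\odot g_j$. SC-RMSProp has weights $\beta_t=1-\gamma_t/t$ with $0<\gamma\le\gamma_t\le1$. After multiplying its moving average by $t$, it uses $v_0=0$ and
$$v_t=v_{t-1}+(1-\gamma_t)\frac{v_{t-1}}{t-1}+\gamma_t\,g_t\odot g_t,$$
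where the middle term is zero for $t=1$. SC-Adagrad is the case $\gamma=1$.

**Definition 2.1.** A *damping scheme* consists of $\alpha>0$, a vector $\delta_0>0$, and a deterministic rule that chooses $0<\delta_t\le\delta_{t-1}$ element-wise after seeing rounds $1,\dots,t$. It is a *magnitude scheme* if $\delta_{t,i}=\phi_i(t,v_{t,i})$, where each $\phi_i$ is non-increasing in both arguments.

Magnitude schemes include constant damping, all predetermined schedules and the exponential decay above. We use two assumptions.

- **A1:** $\|g_t\|_2\le G$ for all $t$.
- **A2:** For all $t$ and $u\in C$,
$$f_t(u)\ge f_t(\theta_t)+\langle g_t,u-\theta_t\rangle+\frac1{2\alpha}\sum_i g_{t,i}^2(u_i-\theta_{t,i})^2.$$

A2 is coordinate-wise exp-concavity (Gupta et al., 2017). Following Mukkamala and Hein, call $f$ $\mu$-strongly convex if $f-\mu\|\cdot\|_2^2$ is convex. Under A1, such losses satisfy A2 whenever $\alpha\ge G^2/(2\mu)$.

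Under A1, induction on $t$ gives
$$v_t-v_{t-1}\ge\gamma\,g_t\odot g_t,\qquad\|v_t-v_{t-1}\|_1\le G^2. \tag{3}$$
For $C=B_p$, Lemma 2.1 and the monotonicity of the damping give
$$|\theta_{t+1,i}|\le|\theta_{t,i}|+\frac{\alpha|g_{t,i}|}{\delta_{t,i}},\qquad\delta_{t,i}|\theta_{t+1,i}|\le\alpha\sum_{j\le t}|g_{j,i}|. \tag{4}$$

**Definition 2.2.** The *worst-case regret* $W(T)$ of a scheme on $C=B_p$ is the supremum of $R(T,u)$ over $u\in B_p$ and all sequences of $\frac12$-strongly convex losses that satisfy A1 with $G=3$. Given one scheme for each dimension, with a common $\gamma$, let $\overline W(T)$ be the supremum of $W(T)$ over $d$.

### 2.3 SC-Adagrad with Constant Damping

For comparison we recall the known bound, in the form given by its proof. It is also a special case of Lemma 4.1 below.

**Theorem 2.1** (Duchi et al., 2010; Gupta et al., 2017; Mukkamala and Hein, 2017). *Under A2, SC-Adagrad with $\delta_{t,i}=\delta$ satisfies*
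$$R(T,u)\le\sum_{i=1}^d\frac{\delta u_i^2}{2\alpha}+\frac\alpha2\sum_{i=1}^d\log\Big(1+\frac{v_{T,i}}\delta\Big).$$

## 3. Lower Bounds for SC-Adagrad and SC-RMSProp

In this section $C=B_p$. The construction has two phases. The first forces the scheme to lower the damping in many coordinates, since otherwise it cannot reach the comparator. The damping cannot be raised again, and the second phase makes these coordinates oscillate.

Fix $u\in B_p$ and put $x_t=\theta_t-u$. For a vector $\lambda\ge0$ with $\|\lambda\|_2\le1$, *playing $\lambda$* in round $t$ means using the loss
$$f_t(\theta)=\tfrac12\|\theta-u\|_2^2+\langle\xi_t,\theta-u\rangle,\qquad\xi_{t,i}=\lambda_i\operatorname{sign}(x_{t,i}),$$
where $\operatorname{sign}(0)=1$. Its gradient has norm at most $3$ on all of $B_p$, and
$$|g_{t,i}|=|x_{t,i}|+\lambda_i,\qquad f_t(\theta_t)-f_t(u)=\tfrac12\|x_t\|_2^2+\sum_i\lambda_i|x_{t,i}|\ge0. \tag{5}$$
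Regret incurred in this way persists at all later horizons, because we can continue by playing $0$. Since the scheme is deterministic, the whole loss sequence can be fixed in advance.

**Note.** Lower bounds for Adagrad with the square root appear in Hazan et al. (2016) and Orabona and Pál (2018). The former also argue that the method is either too slow or unstable, through a case distinction on its fixed parameters. Johnson et al. (2025) show that fixed separable regularizers cannot be optimal at all horizons on $\ell_p$ balls with $p>2$. Here the damping of every coordinate may react to the losses.

### 3.1 Analysis

We first exclude small stepsizes.

**Lemma 3.1.** *If $\alpha\le\gamma/16$, then $W(T)\ge T/96$ for all $T\ge2$.*

**Proof.** Let $k=\lceil T/2\rceil$ and $k'=T-k\ge T/3$. Play $e_1$ with $u=0$ for $k$ rounds. The learner's loss is non-negative, and $v_{k,1}\ge\gamma k$ by (3).

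In the remaining rounds use $f_t(\theta)=\frac12\|\theta\|_2^2+s\langle e_1,\theta\rangle$ for a fixed $s\in\{-1,1\}$. Only the first coordinate moves, and by at most $2\alpha/(\gamma k)\le1/(8k)$ per round. The learner's total loss is therefore at least $k'(s\theta_{k+1,1}-1/8)$.

Averaged over $s$, this bound equals $-k'/8$, while the loss of the comparator $-se_1/4$ averages to $T/32-k'/4$. One of the two signs thus gives regret at least $k'/8-T/32\ge T/96$. ∎

For $n\le d$, write $\sigma=\frac12n^{-q/2}$. By Hölder's inequality, a vector supported on $[n]$ with $\ell_p$ norm at least $\frac12$ has Euclidean norm at least $\sigma$. The next lemma describes the second phase.

**Lemma 3.2.** *Let $\alpha>\gamma/16$ and $K\ge\sigma^{-2}$. Let $u$ be supported on $[n]$ with $\|u\|_p\le\frac12$. Suppose that after playing $t_0\le nK$ vectors supported on $[n]$, at least $n/2$ coordinates $i\in[n]$ have $\delta_{t_0,i}\le\alpha K$. Then for all integers $m\ge1$ and $T\ge t_0+2nm$,*
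$$W(T)\ge\frac{\gamma n}{2304}\log\Big(1+\frac mK\Big). \tag{6}$$

**Proof.** Let $I$ be the set of these coordinates. Perform $m$ sweeps, each of which plays $e_1,e_1,e_2,e_2,\dots,e_n,e_n$. Sweep $j$ ends at time $t_j=t_0+2nj$. By (4), all iterates are supported on $[n]$.

Consider the rounds $t,t+1$ of sweep $j$ that belong to some $i\in I$. If the projection leaves the update of round $t$ unchanged, then
$$|x_{t,i}|+|x_{t+1,i}|\ge|\theta_{t+1,i}-\theta_{t,i}|\ge\frac1{K+v_{t,i}/\alpha}.$$
Otherwise $\|\theta_{t+1}\|_p=1$, so $\|x_{t+1}\|_p\ge\frac12$ and $\frac12\|x_{t+1}\|_2^2\ge\sigma^2/2\ge1/(2K)$. In either case (5) shows that the two rounds contribute at least $1/(2K+v_{t_j,i}/\alpha)$.

By (3), $\|v_{t_j}\|_1\le9n(K+2j)$. The Cauchy–Schwarz inequality bounds the contribution of sweep $j$ from below by
$$\frac{|I|^2}{2K|I|+\|v_{t_j}\|_1/\alpha}\ge\frac{n^2/4}{2nK+144n(K+2j)/\gamma}\ge\frac{\gamma n}{1152(K+j)}.$$
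Finally, $\sum_{j=1}^m\frac1{K+j}\ge\log(1+\frac m{K+1})\ge\frac12\log(1+\frac mK)$, since $K\ge1$. ∎

The first phase has two versions. One applies to all schemes, and a stronger one applies to magnitude schemes.

**Lemma 3.3.** *Let $\alpha>\gamma/16$ and $n\le d$, and let $\tau\ge1/\sigma$ be an integer. Then at least one of the following holds.*

*(a) $W(T)\ge\tau\sigma/4$ for all $T\ge\tau$.*

*(b) Inequality (6) holds with $K=4\tau/\sigma$ for all $m\ge1$ and $T\ge\tau+2nm$.*

**Proof.** Let $\rho=\sigma/\sqrt n=\frac12n^{-1/p}$ and $u=\rho(e_1+\dots+e_n)$. Play $(e_1+\dots+e_n)/\sqrt n$ for $\tau$ rounds. A coordinate $i\in[n]$ with $|\theta_{t,i}|<\rho/2$ for all $t\le\tau$ contributes at least $\tau\sigma/(2n)$ to the regret. If at least $n/2$ coordinates are of this kind, (a) holds.

Otherwise, at least $n/2$ coordinates $i\in[n]$ have a first time $s+1\le\tau$ with $|\theta_{s+1,i}|\ge\rho/2$. For $t\le s$ we have $|g_{t,i}|\le\frac32\rho+n^{-1/2}\le2n^{-1/2}$. Hence (4) gives
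$$\delta_{\tau,i}\le\delta_{s,i}\le\frac{4\alpha\tau}{\rho\sqrt n}=\alpha K.$$
As $K\ge\sigma^{-2}$ and $\tau\le nK$, Lemma 3.2 gives (b). ∎

**Lemma 3.4.** *Consider a magnitude scheme, an integer $\tau\ge1$, and $K=\lceil9\tau/\gamma\rceil$. Then at least one of the following holds.*

*(a) $W(T)\ge\tau/2$ for all $T\ge\tau$.*

*(b) In every run and for every $i$, we have $\delta_{t,i}\le\alpha K$ once $e_i$ has been played $K$ times.*

**Proof.** Suppose that (a) fails, and fix $i$. Take $u=e_i$ and play $e_i$ for $\tau$ rounds. Each round with $|\theta_{t,i}|<\frac12$ costs at least $\frac12$, so $|\theta_{s+1,i}|\ge\frac12$ for some $s<\tau$. By (3) and (4), $v_{s,i}\le9\tau$ and $\delta_{s,i}\le6\alpha\tau$. Thus $\phi_i(\tau,9\tau)\le\alpha K$.

In any run in which $e_i$ has been played $K$ times by round $t$, we have $t\ge\tau$ and $v_{t,i}\ge\gamma K\ge9\tau$. The monotonicity of $\phi_i$ gives (b). ∎

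The following theorem holds for every scheme, including one tuned to $d$, $p$ and $T$.

**Theorem 3.1.** *There is $c_\gamma>0$, depending only on $\gamma$, such that for all $d,T\ge1$ and $p\in[1,2]$:*

*(i) Every damping scheme satisfies $W(T)\ge c_\gamma\,d\log\big(1+T^{p/(p+2)}/d\big)$.*

*(ii) Every magnitude scheme satisfies $W(T)\ge c_\gamma\,d\log\big(1+\sqrt T/d\big)$.*

**Proof.** Playing $0$ with $u=e_1$ shows that $W(T)\ge\frac12$, so we may assume $T\ge1600/\gamma^2$. By Lemma 3.1 we may also assume $\alpha>\gamma/16$. In both parts we will choose $n\le\sqrt T$ and $m=\lfloor T/(4n)\rfloor\ge T/(8n)$.

(i) Let $N=T^{p/(p+2)}$, $n=\min\{d,\lfloor N\rfloor\}$ and $\tau=\lceil N/\sigma\rceil$. Then
$$\tau\le2N/\sigma\le4N^{1/2+1/p}=4\sqrt T\le T/2,$$
so $\tau+2nm\le T$. Apply Lemma 3.3. In case (a), $W(T)\ge N/4\ge\Phi_d(N)/4$. In case (b),
$$\frac mK\ge\frac T{8n}\cdot\frac{\sigma^2}{8N}=\frac1{256}\Big(\frac Nn\Big)^{2/p}\ge\frac N{256\,n}.$$
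Hence $W(T)$ is at least a constant times $\gamma\,\Phi_n(N)$. Either $n=d$ or $N/2\le n\le N$, and the claim follows in both cases.

(ii) Apply Lemma 3.4 with $\tau=\lceil\sqrt T\rceil$, so that $9\sqrt T\le K\le20\sqrt T/\gamma$. Case (a) gives the claim directly.

In case (b), let $n=\min\{d,\lfloor T/(2K)\rfloor\}\ge1$ and $u=0$. Play each of $e_1,\dots,e_n$ for $K$ rounds. This takes $t_0=nK\le T/2$ rounds, and $\sigma^{-2}\le4n\le K$. Lemma 3.2 yields
$$W(T)\ge\frac{\gamma n}{2304}\log\Big(1+\frac{\gamma\sqrt T}{160\,n}\Big).$$
Either $n=d$ or $\gamma\sqrt T/80\le n\le\sqrt T$, which proves the claim. ∎

In particular, for $d\le T^{1/4}$ every scheme has regret $\Omega(d\log T)$. The factor $d$ in the known bounds is therefore necessary even when gradients and distances are bounded in the Euclidean norm.

### 3.2 Unknown Horizon

A scheme that serves all horizons must already have small regret at the end of the first phase. This allows the first phase to involve more coordinates.

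**Theorem 3.2.** *Fix $p\in[1,2]$, $\gamma$, and one damping scheme for each dimension. Then*
$$\limsup_{T\to\infty}\overline W(T)/T^a>0.$$
*If all the schemes are magnitude schemes, then $\limsup_{T\to\infty}\overline W(T)/T>0$.*

**Proof.** By Lemma 3.1 we may assume $\alpha>\gamma/16$ in every dimension.

*General schemes, $p<2$.* For a large integer $\tau$, take $d=n=\lfloor\tau^{2(1-a)/q}\rfloor$. Then $\tau\sigma\ge\tau^a/2\ge1$. Case (a) of Lemma 3.3 gives $W(\tau)\ge\tau^a/8$. In case (b), take $m=\lceil4\tau/\sigma\rceil\le9\tau^{2-a}$ and $T=\tau+2nm$. By (1),
$$T^a\le19\,\tau^{2(1-a)/q}\le38n,$$
while (6) gives $W(T)\ge\gamma n\log(2)/2304$. Letting $\tau\to\infty$ proves the claim.

*General schemes, $p=2$.* Here $a=1$ and $\sigma=\frac12$. If $\overline W(T)=o(T)$, fix $\tau\ge2$ with $\overline W(\tau)<\tau/8$. Case (b) then holds in every dimension. With $n=d$ and $m=1$ it gives $\overline W(\tau+2d)=\Omega(d)$, a contradiction.

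*Magnitude schemes.* Suppose that $\overline W(T)=o(T)$. Then Lemma 3.4(b) holds with the same $K$ in every dimension. Let $T=2Kd$ with $d\to\infty$, and take $u=0$. Play each $e_i$ for a block of $2K$ consecutive rounds, and then play $0$. By (5) and the Cauchy–Schwarz inequality,
$$\sum_{t\le T+1}\|\theta_t\|_2^2=o(T),\qquad\sum_{t\le T+1}\|\theta_t\|_2=o(T).$$

Let $y_t=\alpha^{-1}A_t(\theta_t-\theta_{t+1})-g_t$, which measures the effect of the projection. Applying (2) at the points $\pm e_i$ gives
$$\|y_t\|_\infty\le\langle y_t,\theta_{t+1}\rangle\le\frac{\|\theta_t\|_{A_t}^2-\|\theta_{t+1}\|_{A_t}^2}{2\alpha}+3\|\theta_{t+1}\|_2.$$
Since $\theta_1=0$ and $A_t-A_{t-1}\preceq9\,\mathbb I$, summation yields $\sum_{t\le T}\|y_t\|_\infty=o(T)$.

On the other hand, $\|v_T\|_1\le18Kd$, so at least $d/2$ coordinates have $v_{T,i}\le36K$. In the last $K$ rounds of the block of such a coordinate, $(A_t)_{ii}/\alpha\le577K/\gamma$. In these rounds
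$$1\le|g_{t,i}|\le\|y_t\|_\infty+\frac{577K}\gamma\big(\|\theta_t\|_2+\|\theta_{t+1}\|_2\big).$$
There are at least $T/4$ such rounds, but the right-hand sides sum to $o(T)$. This is a contradiction. ∎

## 4. SC-Adagrad with Distance Damping

A magnitude scheme cannot distinguish a coordinate that is being pushed toward the comparator from one that merely oscillates. The iterate does distinguish them, which suggests the following rule.

> **Algorithm 1 (distance damping).** Given $\delta>0$, run SC-Adagrad with $\delta_{0,i}=\delta$ and
> $$\delta_{t,i}=\min\big\{\delta_{t-1,i},\ 4\alpha^2/\theta_{t,i}^2\big\},$$
> where $4\alpha^2/0=\infty$.

**Note.** Raising the stepsize once the learner has accumulated a gain goes back to Streeter and McMahan (2012). Ivgi et al. (2023) set stepsizes from the largest distance travelled. Algorithms 1 and 2 adapt these ideas to the damping factor. The negative term that we exploit is already visible in Theorem 3.1 of Mukkamala and Hein (2017).

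### 4.1 Analysis

For a fixed $T$, put $\Delta_t=\delta_{t-1}-\delta_t$ for $t\le T$, and $\Delta_{T+1}=\delta_T$.

**Lemma 4.1.** *Under A2, SC-Adagrad with any damping scheme satisfies*
$$R(T,u)\le\frac1{2\alpha}\sum_{i=1}^d\sum_{t=1}^{T+1}\Delta_{t,i}\big(2\theta_{t,i}u_i-\theta_{t,i}^2\big)+\frac\alpha2\sum_{i=1}^d\log\Big(1+\frac{v_{T,i}}{\delta_{T,i}}\Big). \tag{7}$$

**Proof.** By (2),
$$2\alpha\langle g_t,\theta_t-u\rangle\le\|\theta_t-u\|_{A_t}^2-\|\theta_{t+1}-u\|_{A_t}^2+\alpha^2\langle g_t,A_t^{-1}g_t\rangle.$$
Sum over $t$, using $A_0=\operatorname{diag}(\delta_0)$, $A_t-A_{t-1}=\operatorname{diag}(g_t\odot g_t-\Delta_t)$ and $A_T\succeq\operatorname{diag}(\Delta_{T+1})$. The terms $g_{t,i}^2(\theta_{t,i}-u_i)^2$ are cancelled by A2, which leaves
$$2\alpha R(T,u)\le\sum_i\Big(\delta_{0,i}u_i^2-\sum_{t\le T+1}\Delta_{t,i}(\theta_{t,i}-u_i)^2+\alpha^2\sum_{t\le T}\frac{g_{t,i}^2}{v_{t,i}+\delta_{T,i}}\Big).$$
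Now use $\delta_0=\sum_{t\le T+1}\Delta_t$, and bound the last sum by $\int_0^{v_{T,i}}dv/(v+\delta_{T,i})$. ∎

**Theorem 4.1.** *Let A1 and A2 hold, let $C$ have Euclidean diameter at most $D$, and let $\alpha\ge GD$. Then Algorithm 1 satisfies, for all $T\ge1$ and $u\in C$,*
$$R(T,u)\le\sum_{i=1}^d\min\Big\{\frac{2\delta u_i^2}{3\alpha},\ 5\sqrt\delta\,|u_i|\Big\}+\frac\alpha2\sum_{i=1}^d\log\Big(1+\frac{v_{T,i}}\delta\Big).$$

**Proof.** Fix a coordinate and omit its index. If $t\le T$ and $\Delta_t>0$, then $\delta_t=4\alpha^2/\theta_t^2$. Therefore
$$\log\Big(1+\frac{v_T}{\delta_T}\Big)-\log\Big(1+\frac{v_T}\delta\Big)\le\log\frac\delta{\delta_T}\le\sum_{t\le T}\frac{\Delta_t}{\delta_t}=\sum_{t\le T}\frac{\Delta_t\theta_t^2}{4\alpha^2}.$$
By (7), it remains to bound
$$E=\frac1{2\alpha}\sum_{t\le T+1}\Delta_t\big(2\theta_tu-\tfrac34\theta_t^2\big).$$
Since $2\theta u-\frac34\theta^2\le\frac43u^2$, we have $E\le2\delta u^2/(3\alpha)$.

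For the second bound, let $r_t=\max\{2\alpha/\sqrt\delta,|\theta_1|,\dots,|\theta_t|\}$. Then $r_1=2\alpha/\sqrt\delta$, and $\delta_t=4\alpha^2/r_t^2$ for $t\le T$. For the full vectors, (2) with $y=\theta_t$ gives
$$\|\theta_{t+1}-\theta_t\|_{A_t}^2\le\alpha\langle g_t,\theta_t-\theta_{t+1}\rangle\le\alpha GD\le\alpha^2.$$
Our coordinate thus moves by at most $\alpha/\sqrt{\delta_t}=r_t/2$, so $r_{t+1}\le\frac32r_t$. Summation by parts yields
$$\sum_{t\le T+1}\Delta_tr_t=\delta r_1+\sum_{t\le T}\frac{4\alpha^2(r_{t+1}-r_t)}{r_t^2}\le2\alpha\sqrt\delta+6\alpha^2\sum_{t\le T}\Big(\frac1{r_t}-\frac1{r_{t+1}}\Big)\le5\alpha\sqrt\delta.$$
Hence $E\le\frac{|u|}\alpha\sum_t\Delta_tr_t\le5\sqrt\delta\,|u|$. ∎

The logarithmic term is the same as in Theorem 2.1. The first term exceeds its counterpart by a factor of at most $4/3$, but for large coordinates of $u$ it grows like $\sqrt\delta$ instead of $\delta$. A much larger initial damping is therefore affordable.

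**Corollary 4.1.** *Let $N=T^{p/(p+2)}$ and $M=\min\{d,N\}$. Algorithm 1 with $\alpha=9$ and $\delta=M^{2/p}$ has $W(T)=O(\Phi_d(N))$. Constant damping with $\alpha=9$ and $\delta=\min\{d,\sqrt T\}$ has $W(T)=O(\Phi_d(\sqrt T))$. The implied constants are absolute.*

**Proof.** The stepsize satisfies $\alpha\ge G^2/(2\mu)=9$ and $\alpha\ge GD=6$. Apply $\min\{x^2,x\}\le x^p$ with $x=\sqrt\delta|u_i|/\alpha$. This bounds the first sum in Theorem 4.1 by $5\alpha^{1-p}\delta^{p/2}\le5M$.

By Jensen's inequality, the second term is at most $\frac92d\log(1+9T/(d\delta))$. If $d\ge N$, then $T/(d\delta)=N/d$. Otherwise $T/(d\delta)=(N/d)^{1+2/p}\le(N/d)^3$. Both terms are therefore $O(\Phi_d(N))$.

For constant damping, apply the same calculation with $p=2$ to Theorem 2.1, using $B_p\subset B_2$. ∎

Both parts of Theorem 3.1 are thus tight. The corollary uses strong convexity only through A2. Under A2 alone, a standard random-sign argument shows that no other method does better in high dimension. The same exponent is familiar from online nonparametric regression (Rakhlin and Sridharan, 2015).

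**Proposition 4.1.** *Let $d\ge N=T^{p/(p+2)}$. For every online algorithm on $B_p$ there are losses satisfying A1 and A2, with $G=3$ and $\alpha=9$, on which its expected regret against some $u\in B_p$ is at least $\lfloor N\rfloor/4$.*

**Proof.** Let $n=\lfloor N\rfloor$ and $m=\lfloor T/n\rfloor$. For each $i\in[n]$, use $m$ losses $\frac12\langle e_i,\theta\rangle^2+\varepsilon_t\langle e_i,\theta\rangle$ with independent uniform signs $\varepsilon_t$. Use the zero loss in the remaining rounds. The gradients have norm at most $2$, so A1 and A2 hold. The learner's expected loss is non-negative.

Let $Z_i$ be the sum of the signs for coordinate $i$. Set $u_i=-\operatorname{sign}(Z_i)/\sqrt{2m}$ for $i\le n$, and $u_i=0$ otherwise. Then $u\in B_p$, because $2m\ge T/n\ge n^{2/p}$. By Khintchine's inequality $\mathbb E|Z_i|\ge\sqrt{m/2}$, so the expected loss of $u$ is at most $-n/4$. Some choice of signs therefore gives the claimed regret. ∎

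## 5. SC-Adagrad with Level Damping

Algorithm 1 needs $T$ to choose $\delta$. The doubling trick is unavailable, since it would raise the damping, and Theorem 3.2 shows that a larger exponent is unavoidable. We now attain that exponent. For $p=2$ the trivial bound $W(T)\le6T$ suffices, so let $p<2$ and $C=B_p$. Define
$$H_\ell=2^{(2-a)\ell},\qquad n_\ell=2^{2(1-a)\ell/q},\qquad r(s)=(s/16)^{1/(2-p)}.$$
These definitions and (1) give
$$H_\ell-H_{\ell-1}\ge\tfrac12H_\ell,\qquad H_\ell n_\ell^{-q}=2^\ell n_\ell^{-q/2}=2^{a\ell},\qquad n_\ell H_\ell=n_\ell^{1/a}. \tag{8}$$

A coordinate at level $\ell$ has damping $H_\ell$. The aim is to admit only $O(n_\ell)$ coordinates to level $\ell$. Each level records the gain from coordinates that have left it, and uses this gain to raise the threshold for the next departure.

> **Algorithm 2 (level damping).** Let $L\ge0$ be the least integer with $n_L\ge d$. Initially all coordinates are asleep at level $L$, so $\delta_{0,i}=H_L$. Set $s_\ell=n_\ell^{-q}$ for $\ell\in[L]$. In round $t$, put $k=\lfloor\log_2t\rfloor$ and, after observing $g_t$, do the following.
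>
> 1. Wake every sleeping coordinate $i$ with $\sum_{j=2^k}^t|g_{j,i}|>G2^k/\sqrt{n_k}$, and place it at level $\min\{k,L\}$.
> 2. While some awake coordinate $i$ at a level $\ell\ge1$ has $|\theta_{t,i}|\ge r(s_\ell)$, take the least such $i$, add $\theta_{t,i}^2$ to $s_\ell$, and move $i$ to level $\ell-1$.
> 3. Set $\delta_{t,i}=H_\ell$, where $\ell$ is the level of $i$, and make the SC-Adagrad update.

### 5.1 Analysis

Implied constants in this section depend only on $p$, $G$ and $\alpha$. We call the rounds $2^k\le t<2^{k+1}$ epoch $k$. The two terms of (7) are bounded separately.

**Lemma 5.1.** *Under A1, Algorithm 2 satisfies $\sum_i\log(1+v_{T,i}/\delta_{T,i})=O(T^a)$.*

**Proof.** The vector with entries $\sum_{t\in\text{epoch }k}|g_{t,i}|$ has Euclidean norm at most $G2^k$. Hence at most $n_k$ coordinates wake in epoch $k$.

A move out of level $\ell$ in step 2 requires $r(s_\ell)\le1$, that is, $s_\ell\le16$. It increases $s_\ell$ by at least $r(s_\ell)^2=(s_\ell/16)^{1+1/q}$. For $y\le16$, the number of moves made while $s_\ell\in[y,2y)$ is therefore at most
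$$1+y(16/y)^{1+1/q}\le17(16/y)^{1/q}.$$
Summing over $y=2^jn_\ell^{-q}$, $j\ge0$, shows that there are $O(n_\ell)$ such moves in total.

A coordinate reaches a level $\ell<L$ only by waking in epoch $\ell$ or by a move from level $\ell+1$. Also $d\le n_L$. Thus every level $\ell$ contains $O(n_\ell)$ coordinates at time $T$. By Jensen's inequality, $\|v_T\|_1\le G^2T$ and (8), the sum in the lemma is at most a constant times
$$\sum_{\ell\ge0}n_\ell\log\Big(1+\frac{G^2T}{n_\ell^{1/a}}\Big)=T^a\sum_{\ell\ge0}\omega_\ell\log\big(1+G^2\omega_\ell^{-1/a}\big),\qquad\omega_\ell=\frac{n_\ell}{T^a}.$$
The summand is $O(\sqrt{\omega_\ell})$ for $\omega_\ell\le1$ and $O(\omega_\ell^{1-1/a})$ for $\omega_\ell\ge1$. Since $(\omega_\ell)$ is geometric and $a<1$, the last sum is bounded uniformly in $T$. ∎

**Lemma 5.2.** *Under A1, for Algorithm 2 and every $u\in B_p$, the first term of (7) is at most $O(T^a)$.*

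**Proof.** Let $p^*$ be the exponent conjugate to $p$, and let $\kappa=\lfloor\log_2T\rfloor$. We use $\sum_i|y_iu_i|\le\|y\|_{p^*}$ and the interpolation inequality
$$\|y\|_{p^*}\le\|y\|_2^{1-q}\|y\|_\infty^q. \tag{9}$$

Call $(t,i)$ with $t\le T+1$ a *drop* if $\Delta_{t,i}>0$. It contributes a linear term $\Delta_{t,i}\theta_{t,i}u_i/\alpha$ and a quadratic term $-\Delta_{t,i}\theta_{t,i}^2/(2\alpha)$. Its *type* is the state of $i$ after round $t-1$: either asleep, or awake at some level $\ell\le\kappa$. Each coordinate has at most one drop of each type.

*Drops from level $0$.* These have $t=T+1$ and $\Delta_{t,i}=1$. Their linear and quadratic terms total at most $\|u\|_2^2/(2\alpha)\le1/(2\alpha)$.

*Linear terms of sleeping coordinates.* Let $y_i^{(k)}$ be the sum of $|g_{t,i}|$ over those rounds $t\le T$ of epoch $k$ after which $i$ is still asleep. Then $\|y^{(k)}\|_2\le G2^k$ and $\|y^{(k)}\|_\infty\le G2^k/\sqrt{n_k}$. By (8) and (9), $\|y^{(k)}\|_{p^*}\le G2^{ak}$. For a drop of this type, (4) gives
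$$\Delta_{t,i}|\theta_{t,i}|\le\delta_{t-1,i}|\theta_{t,i}|\le\alpha\sum_{k\le\kappa}y_i^{(k)}.$$
These linear terms therefore total at most $\sum_{k\le\kappa}G2^{ak}$.

*Linear terms at a level $\ell\ge1$.* Let $S_\ell$ be the value of $s_\ell$ after round $T$, plus the sum of $\theta_{T+1,i}^2$ over the coordinates that are then awake at level $\ell$. Put $z_i=|\theta_{t,i}|$ if $(t,i)$ is a drop of this type, and $z_i=0$ if $i$ has no such drop. Then $\|z\|_2^2\le S_\ell$.

For such a drop, step 2 of round $t-1$ ended with $|\theta_{t-1,i}|<r(S_\ell)$. By (4),
$$z_i\le r(S_\ell)+\alpha|g_{t-1,i}|/H_\ell.$$
Split $z$ into its truncation at $r(S_\ell)$ and the remainder. By (9), the truncation has $\ell_{p^*}$ norm at most
$$S_\ell^{1-1/p}(S_\ell/16)^{1/p}\le S_\ell/4.$$
The array $(g_{t,i})_{t\le T,\,i\le d}$ has $\ell_{p^*}$ norm at most $GT^{1-1/p}$, so the remainder has norm at most $\alpha GT^{1-1/p}/H_\ell$. As $\Delta_{t,i}\le H_\ell$, the linear terms of this type total at most
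$$\frac{H_\ell S_\ell}{4\alpha}+GT^{1-1/p}.$$

*Remaining quadratic terms.* Each summand $\theta_{t,i}^2$ of $S_\ell-n_\ell^{-q}$ belongs to a drop $(t,i)$ in which the damping crosses the interval $(H_{\ell-1},H_\ell)$. These intervals are disjoint and have length at least $H_\ell/2$. No drop from level $0$ crosses one. Hence the remaining quadratic terms total at most
$$-\sum_{\ell=1}^{\min\{\kappa,L\}}\frac{H_\ell\,(S_\ell-n_\ell^{-q})}{4\alpha}.$$

When the four bounds are added, the terms in $S_\ell$ cancel. By (8), the result is at most
$$\frac1{2\alpha}+\sum_{k=0}^\kappa\Big[\Big(G+\frac1{4\alpha}\Big)2^{ak}+GT^{1-1/p}\Big].$$
This is $O(T^a)$, because $a>\frac p{p+2}>1-\frac1p$ for $1\le p<2$. ∎

**Theorem 5.1.** *Let $1\le p<2$ and $C=B_p$, and let A1 and A2 hold. There is a constant $c$, depending only on $p$, $G$ and $\alpha$, such that Algorithm 2 satisfies*
$$R(T,u)\le c\,T^{1-\sqrt{(2-p)/(2+p)}}$$
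*for all $d$, all $T\ge1$ and all $u\in B_p$. In particular, with $G=3$ and $\alpha=9$ we have $\overline W(T)=O(T^a)$, which matches Theorem 3.2.*

**Proof.** Insert Lemmas 5.1 and 5.2 into Lemma 4.1. ∎

For $p<6/5$ we have $a<1/2$. In this range and in high dimension, Algorithm 2 beats even a constant damping tuned to the horizon.

## 6. Conclusion

We have determined the order of the worst-case regret that damping can achieve for SC-Adagrad on $\ell_p$ balls, both with and without knowledge of the horizon. The lower bounds also cover SC-RMSProp. Decay as a function of time and accumulated squared gradients gains at most a constant factor over constant damping. Decay that follows the iterates gains a power of $T$ for every $p<2$, and our two schemes attain the best possible powers. All results concern adversarial losses. It remains open whether the same exponents hold for i.i.d. losses, and whether distance damping helps in training neural networks.
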